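# A Short Proof of the Entropy Gap Bounds between von Neumann Graph Entropy and Structural Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy gap of a graph is the Shannon entropy of its normalized degrees minus that of its normalized Laplacian eigenvalues. Consider a loopless undirected graph with positive edge weights and at least one edge. Liu, Fu, Wang, and Zhou proved that its entropy gap is strictly positive and at most $\log_2 e\cdot\mathrm{tr}(A^2)/(\delta\,\mathrm{vol}(G))$, where $A$ is the weight matrix, $\delta$ the least positive degree, and $\mathrm{vol}(G)$ the sum of the degrees.

We prove the full theorem in a few lines, using only the spectral theorem and $\ln y\le y-1$. A single weighted sum gives the upper bound, the lower bound, and its strictness. Changing one parameter in that sum gives sharper bounds, both attained by complete graphs. For unweighted graphs, the largest possible gap is exactly one bit.

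## I. Introduction

The von Neumann graph entropy [1] depends on the whole Laplacian spectrum, whereas the structural information [2] depends only on the degrees. Liu et al. [3], [4] justified using the second in place of the first by bounding their difference, the *entropy gap* $\Delta\mathcal H(G)$. Their main result [4, Theorem 1] is

$$0<\Delta\mathcal H(G)\le\frac{\log_2 e}{\delta}\cdot\frac{\mathrm{tr}(A^2)}{\mathrm{vol}(G)}$$

for loopless undirected graphs with positive edge weights and at least one edge.

### A. Motivations

This statement makes three assertions: the gap is nonnegative, it is nonzero, and it is small. The published proof gives a separate argument for each. General inequalities from quantum information theory offer another route, but quoting them only moves the work into their proofs. This raises two questions.

**RQ1:** *Can one elementary computation establish all three assertions?*

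**RQ2:** *Does that computation also give the best constant for unweighted graphs?*

### B. Contributions

Both answers are affirmative.

- **One argument for the whole theorem.** We place $x\ln x$ between a line and a parabola and average over the spectrum. Only the diagonal entries of the Laplacian and of its square are needed. Strictness comes from the zero eigenvalue, where the scalar inequality reads $-t<0$ (Theorem 1).
- **Sharp bounds from the same argument.** For an unweighted graph with $n$ nodes, none isolated, and average degree $\bar d$, we obtain
$$\log_2\Big(1+\frac1{n-1}\Big)\le\Delta\mathcal H(G)\le\log_2\Big(1+\frac1{\bar d}\Big)\le 1 .$$
This follows from a weighted bound (Theorem 2), and it replaces the constant $\log_2e$ in [4, Corollary 1] by the optimal constant $1$.

**Roadmap:** Section II discusses earlier proofs and the origin of the ingredients. Section III fixes notation, Section IV contains the proofs, and Section V concludes.

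## II. Related Work

Table I compares the tools required by three proofs of the theorem. None of the results cited in this section is used in our proofs.

**Table I.** Tools needed in addition to the spectral theorem.

| Assertion | Liu et al. [4] | Via relative entropy [7], [9] | This paper |
|---|---|---|---|
| Gap $\ge0$ | Majorization and Jensen's inequality | Klein's inequality | $\ln y\le y-1$ |
| Gap $\ne0$ | Equality case of Jensen's inequality, by contradiction | Equality case of Klein's inequality | One term of the same sum |
| Upper bound | Jensen gap theorem and monotonicity of its remainder | Operator concavity of $\ln$ and an integral formula for its derivative | The same sum |

### A. The Proof by Majorization and Jensen's Gap

In [4], a doubly stochastic matrix carrying the spectrum to the degrees defines one random variable for each node. Jensen's inequality gives nonnegativity. To exclude equality, the matrix is taken to consist of squared eigenvector entries. The upper bound invokes a theorem of Liao and Berg [5], which bounds a Jensen gap by a variance times the supremum of a remainder function and gives a criterion for that function to be monotone.

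We keep two things from [4]: the rewriting (1) of the gap, and the use of squared eigenvector entries as weights, including the weight $1/n$ on the zero eigenvalue. The other tools are not needed.

### B. Bounds on Quantum Relative Entropy

In the notation of Section III, put $\rho=L/\mathrm{vol}(G)$ and $\sigma=D/\mathrm{vol}(G)$. Since $\sigma$ is the diagonal part of $\rho$,

$$S(\rho\Vert\sigma):=\mathrm{tr}\,\rho(\ln\rho-\ln\sigma)=\ln2\cdot\Delta\mathcal H(G).$$

Thus the gap is a relative entropy of coherence [6]. The upper bound of [4] is then a special case of the earlier inequality $S(\rho\Vert\sigma)\le\mathrm{tr}\big((\rho-\sigma)^2\big)/\lambda_{\min}(\sigma)$ of Audenaert and Eisert [7, Theorem 2].

The work closest to our argument is that of Ruskai and Stillinger [8]. They bound relative entropy on both sides by traces of powers, with a parameter $0<\gamma\le1$. Their case $\gamma=1$ includes $S(\rho\Vert\sigma)\le\mathrm{tr}(\rho^2\sigma^{-1})-1$, which also implies the upper bound, and our inequality (2) is the scalar form of that case. Averaging a scalar inequality against squared eigenvector entries is the textbook method for Klein's inequality [9, Theorem 11.7].

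The ingredients of our proof are therefore classical. Our contribution is the observation that, for a Laplacian, they give the entire theorem directly, without an intermediate trace inequality or an analysis of equality cases.

### C. Relatives of the Sharpened Bounds

For unweighted graphs and positive integers $k$, Rodriguez and Petingi showed that $\sum_j\lambda_j^k\ge\sum_i d_i(d_i+1)^{k-1}$ (see [10, Proposition 3]). The unweighted upper bound in Theorem 2 is an entropy analogue of their inequality. The lower bound in Theorem 2 and the bound in Corollary 1 can also be deduced by comparing the Petz–Rényi divergences of orders $0$, $1$, and $2$ [11].

## III. Preliminaries

Throughout, $G=(V,E,A)$ is a loopless undirected graph on $V=\{1,\dots,n\}$ with positive edge weights and at least one edge. Its weight matrix $A$ is symmetric and nonnegative, with zero diagonal. This is the setting of [4], where the identity $\mathrm{vol}(G)=\mathrm{tr}(L)$ excludes loops and the definition of $\delta$ requires an edge. Write

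$$d_i=\sum_kA_{ik},\qquad s_i=\sum_kA_{ik}^2,\qquad \mathrm{vol}(G)=\sum_id_i,\qquad\delta=\min\{d_i:d_i>0\}.$$

By symmetry, $\sum_is_i=\mathrm{tr}(A^2)$.

The Laplacian is $L=D-A$, where $D=\mathrm{diag}(d_1,\dots,d_n)$. It satisfies $L\mathbf 1=0$ and $z^\top Lz=\sum_{i<k}A_{ik}(z_i-z_k)^2\ge0$. Its eigenvalues are therefore $0=\lambda_1\le\dots\le\lambda_n$, and they sum to $\mathrm{tr}(L)=\mathrm{vol}(G)$. We set $0\log0=0$.

**Definition 1 (The two entropies).** The von Neumann graph entropy and the structural information of $G$ are, respectively,

$$\mathcal H_{\rm vn}(G)=-\sum_j\frac{\lambda_j}{\mathrm{vol}(G)}\log_2\frac{\lambda_j}{\mathrm{vol}(G)},\qquad \mathcal H_1(G)=-\sum_i\frac{d_i}{\mathrm{vol}(G)}\log_2\frac{d_i}{\mathrm{vol}(G)}.$$

**Definition 2 (Entropy gap).** $\Delta\mathcal H(G)=\mathcal H_1(G)-\mathcal H_{\rm vn}(G)$.

The terms $\log_2\mathrm{vol}(G)$ cancel in this difference, leaving

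$$\Delta\mathcal H(G)=\frac{\log_2e}{\mathrm{vol}(G)}\Big(\sum_j\lambda_j\ln\lambda_j-\sum_id_i\ln d_i\Big).\tag{1}$$

An isolated node only adds a zero row and column to $A$ and $L$. Deleting it preserves both entropies, $\mathrm{vol}(G)$, $\mathrm{tr}(A^2)$, and $\delta$. We may therefore assume that every $d_i$ is positive.

## IV. Approximation Error Analysis

### A. Bounds on the Approximation Error

**Theorem 1 (Bounds on the entropy gap, Liu et al. [4]).** *Every loopless undirected graph $G$ with positive edge weights and at least one edge satisfies*

$$0<\Delta\mathcal H(G)\le\frac{\log_2e}{\delta}\cdot\frac{\mathrm{tr}(A^2)}{\mathrm{vol}(G)}.$$

*Proof.* For $x\ge0$ and $t>0$,

$$x-t\;\le\;x\ln x-x\ln t\;\le\;\frac{x^2}{t}-x.\tag{2}$$

For $x>0$, this is $\ln y\le y-1$ at $y=t/x$ and at $y=x/t$, multiplied by $x$. For $x=0$, it reads $-t<0\le0$.

Write $L=U\,\mathrm{diag}(\lambda_1,\dots,\lambda_n)\,U^\top$, where $U=(u_{ij})$ is orthogonal with first column $\mathbf 1/\sqrt n$. The $i$th diagonal entries of $I$, $L$, and $L^2$ are

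$$\sum_ju_{ij}^2=1,\qquad\sum_ju_{ij}^2\lambda_j=d_i,\qquad\sum_ju_{ij}^2\lambda_j^2=\sum_kL_{ik}^2=d_i^2+s_i.\tag{3}$$

Put $x=\lambda_j$ and $t=d_i$ in (2), multiply by $u_{ij}^2$, and sum over $j$. By (3),

$$0\;<\;\sum_ju_{ij}^2\,\lambda_j\ln\lambda_j-d_i\ln d_i\;\le\;\frac{s_i}{d_i}\;\le\;\frac{s_i}{\delta},$$

where the first inequality is strict because the term $j=1$ has $x=0$ and weight $1/n$. Now sum over $i$. The columns of $U$ are unit vectors, so

$$0<\sum_j\lambda_j\ln\lambda_j-\sum_id_i\ln d_i\le\frac{\mathrm{tr}(A^2)}{\delta}.$$

By (1), this is the theorem. ∎

### B. Sharpened Bounds on the Entropy Gap

Theorem 1 is now proved, and the rest of this section is a by-product. The choice $t=d_i$ served both sides of (2) at once. Choosing $t$ separately for each side improves both bounds.

**Theorem 2 (Sharpened bounds).** *Let $G$ be as in Theorem 1, with $n$ nodes, none isolated. Then*

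$$\log_2\frac{n}{n-1}\;\le\;\Delta\mathcal H(G)\;\le\;\sum_i\frac{d_i}{\mathrm{vol}(G)}\log_2\Big(1+\frac{s_i}{d_i^2}\Big).$$

*Proof.* Let $F_i=\sum_ju_{ij}^2\lambda_j\ln\lambda_j$. Put $x=\lambda_j$ in (2), multiply by $u_{ij}^2$, and sum over $j\ge2$ only. Since $\lambda_1=0$ and $u_{i1}^2=1/n$, the identities (3) give, for every $t>0$,

$$d_i-\frac{n-1}{n}\,t\;\le\;F_i-d_i\ln t\;\le\;\frac{d_i^2+s_i}{t}-d_i.$$

The left side vanishes at $t=nd_i/(n-1)$, and the right side vanishes at $t=d_i(1+s_i/d_i^2)$. These two choices yield

$$d_i\ln\frac n{n-1}\;\le\;F_i-d_i\ln d_i\;\le\;d_i\ln\Big(1+\frac{s_i}{d_i^2}\Big).$$

Sum over $i$, use $\sum_iF_i=\sum_j\lambda_j\ln\lambda_j$, and apply (1). ∎

**Corollary 1 (One-bit bound for unweighted graphs).** *Let $G$ be a simple unweighted graph with at least one edge, and let $\bar d$ be the average degree of its non-isolated nodes. Then*

$$\Delta\mathcal H(G)\le\log_2\big(1+1/\bar d\,\big)\le1.$$

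*Proof.* Delete the isolated nodes, so that $\bar d=\mathrm{vol}(G)/n\ge1$. Here $s_i=d_i$. Theorem 2 and the concavity of the logarithm give

$$\Delta\mathcal H(G)\le\sum_i\frac{d_i}{\mathrm{vol}(G)}\log_2\Big(1+\frac1{d_i}\Big)\le\log_2\Big(1+\frac n{\mathrm{vol}(G)}\Big).\qquad∎$$

### C. Entropy Gap of Unions of Complete Graphs

Let $G$ consist of $m$ disjoint copies of $K_{d+1}$, where $m,d\ge1$. It has $m(d+1)$ nodes of degree $d$. Each copy has Laplacian $(d+1)I-\mathbf 1\mathbf 1^\top$, so $G$ has $md$ nonzero eigenvalues, all equal to $d+1$. Hence

$$\Delta\mathcal H(G)=\log_2\big(m(d+1)\big)-\log_2(md)=\log_2(1+1/d).$$

This has three consequences.

- For $m=1$, both bounds of Theorem 2 are equalities.
- For $d=1$, the gap is $1$, so the constant in Corollary 1 is optimal.
- The ratio of the gap to the upper bound of Theorem 1 is $d\ln(1+1/d)$, which tends to $1$ as $d\to\infty$. The factor $\log_2e$ in that theorem therefore cannot be lowered.

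## V. Conclusions and Future Work

The entropy gap theorem follows from one two-sided scalar inequality, averaged with the squared entries of the Laplacian eigenvectors. The same average shows that the structural information of a simple unweighted graph exceeds its von Neumann entropy by at most one bit.

The argument uses only the diagonals of $L$ and $L^2$. The diagonal of $L^3$ also records the triangles at each node, so cubic bounds on $x\ln x$ may give estimates that reflect clustering.

## References

[1] S. L. Braunstein, S. Ghosh, and S. Severini, "The Laplacian of a graph as a density matrix: A basic combinatorial approach to separability of mixed states," *Ann. Comb.*, vol. 10, 2006. arXiv:quant-ph/0406165.

[2] A. Li and Y. Pan, "Structural information and dynamical complexity of networks," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[3] X. Liu, L. Fu, and X. Wang, "Bridging the gap between von Neumann graph entropy and structural information: Theory and applications," in *Proc. Web Conference (WWW)*, 2021, pp. 3699–3710.

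[4] X. Liu, L. Fu, X. Wang, and C. Zhou, "On the similarity between von Neumann graph entropy and structural information: Interpretation, computation, and applications," *IEEE Trans. Inf. Theory*, vol. 68, 2022. arXiv:2102.09766.

[5] J. G. Liao and A. Berg, "Sharpening Jensen's inequality," *Amer. Statist.*, vol. 73, 2019.

[6] T. Baumgratz, M. Cramer, and M. B. Plenio, "Quantifying coherence," *Phys. Rev. Lett.*, vol. 113, 140401, 2014.

[7] K. M. R. Audenaert and J. Eisert, "Continuity bounds on the quantum relative entropy," *J. Math. Phys.*, vol. 46, 102104, 2005. arXiv:quant-ph/0503218.

[8] M. B. Ruskai and F. H. Stillinger, "Convexity inequalities for estimating free energy and relative entropy," *J. Phys. A*, vol. 23, no. 12, 1990. doi:10.1088/0305-4470/23/12/023.

[9] M. A. Nielsen and I. L. Chuang, *Quantum Computation and Quantum Information*. Cambridge University Press, 2010.

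[10] B. Zhou, "On sum of powers of Laplacian eigenvalues and Laplacian Estrada index of graphs," arXiv:1102.1144.

[11] M. Tomamichel, *Quantum Information Processing with Finite Resources*. Springer, 2016.
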